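\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{D-Iteration: the optimal worst-case rate of diffusion on large loopless graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hong, Huynh and Mathieu proved that D-Iteration converges to PageRank under any fair scheduler, with an error bound that shrinks by the damping factor $d$ whenever all nodes have been diffused. We determine the best factor that scheduling can guarantee per round of $n$ diffusions on large loopless directed graphs with $n$ nodes. It is the root $\lambda\in(0,1)$ of $d(1/\lambda-1)=\ln(1/\lambda)$, which is $d^{2-o(1)}$ as $d\to1$. Every such graph has a Round-Robin order whose asymptotic factor is at most $\lambda$, and on the complete graph no scheduler does better than $\lambda^{n/(n-1)}$. We also give a randomized scheduler that never looks at the graph and has expected error at most $3(d/(2-d))^r$ after $r$ rounds. The upper bounds extend to graphs with loops if each diffusion empties its node.
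\end{abstract}

\section{Introduction}

PageRank \cite{BP99} ranks the nodes of a directed graph by the solution of a large linear system. Diffusion methods solve this system by moving fluid along the links, one node at a time. They keep two numbers per node and leave the order of the nodes to a scheduler.

The main theorem of Hong, Huynh and Mathieu \cite{HHM} states that their diffusion method, D-Iteration (DI), converges under any fair scheduler, and that the remaining fluid bounds the error. For Round-Robin schedulers it gives an error of at most $d^r$ after $r$ rounds, the same as Power Iteration. Gauss-Seidel sweeps are often observed to be twice as fast as this. To our knowledge, the known proofs of that speed-up need symmetry or a special cycle structure \cite{Young,Varga59,GOPV}. On general directed graphs, the guarantees for cyclic, greedy and random schedulers \cite{HHM,FS,WGWZ} do not go beyond a factor $d$ per round.

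We show that a suitable scheduler obtains the speed-up on every loopless directed graph, and we find its exact worst-case size. Let $\lambda\in(0,1)$ solve $d(1/\lambda-1)=\ln(1/\lambda)$.
\begin{itemize}
\item For each $r$, some Round-Robin order has error $O(r\lambda^r)$ after $r$ rounds, with a constant that depends only on $d$ (Theorem~\ref{thm:main}).
\item On the complete graph, every scheduler has error at least $\lambda^{rn/(n-1)+1}$ (Theorem~\ref{thm:lower}).
\item A random order that is redrawn from time to time has expected error at most $3(d/(2-d))^r$, with no preprocessing (Theorem~\ref{thm:shuffle}).
\end{itemize}
For $d$ close to $1$, the error bound of \cite{HHM} is thus nearly squared for the same number of diffusions.

Section~\ref{sec:challenge} describes DI and what is known about its rate. Section~\ref{sec:results} introduces the new schedulers and contains the proofs. Section~\ref{sec:num} gives numerical values of the bounds, and Section~\ref{sec:conclusion} lists the remaining questions.

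\section{The scheduling challenge}\label{sec:challenge}

\subsection{Definition}

Let $G$ be a weighted directed graph on $n\ge2$ nodes. Its diffusion matrix $P$ is non-negative with column sums at most $1$, and $P_{i,j}$ is the share that node $j$ sends to node $i$. Given $0<d<1$ and a distribution $Z$, the PageRank vector is the solution of
\[
x=dPx+(1-d)Z .
\]
A \emph{scheduler} is a sequence of nodes $i_1,i_2,\dots$. It is \emph{fair} if every node occurs infinitely often, and \emph{Round-Robin} if it repeats one order of the nodes. A \emph{round} is a block of $n$ steps. DI starts with the fluid $F_0=(1-d)Z$ and the history $H_0=0$. Step $k$ diffuses the amount $a=F_{k-1}(i_k)$:
\begin{equation}\label{eq:step}
H_k=H_{k-1}+a\,e_{i_k},\qquad F_k=F_{k-1}-a\,e_{i_k}+a\,dPe_{i_k}.
\end{equation}

We write $|\cdot|$ for the $L_1$ norm and use the following facts from \cite[Theorem~1]{HHM} and its proof. First, $x-H_k=(I-dP)^{-1}F_k$, so that
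\begin{equation}\label{eq:cert}
|x-H_k|\le\varepsilon_k:=\frac{|F_k|}{1-d},
\end{equation}
with equality if $P$ is stochastic. Second, $|F_k|$ is non-increasing, and any stretch of steps that selects every node multiplies it by at most $d$. Hence $H_k\to(I-dP)^{-1}F_0$ for every fair scheduler. By scaling, this holds for any initial fluid $F_0\ge0$.

\emph{From now on $G$ has no loops}, that is, $P_{i,i}=0$. Some assumption is needed: for $P=I$ and uniform $Z$, every scheduler has error at least $d^{k/n}$, by convexity. Loops can be absorbed in the usual way, by taking $a=F_{k-1}(i)/(1-dP_{i,i})$ in \eqref{eq:step} when $i_k=i$. This empties node $i$ and preserves \eqref{eq:cert}. The fluid then evolves as it does for the loopless substochastic matrix with off-diagonal entries $P_{j,i}/(1-dP_{i,i})$. Our upper bounds are bounds on $\varepsilon_k$, so they carry over.

\subsection{Power Iteration}

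Power Iteration reduces the error by a factor $d$ per matrix-vector product. In the worst case, no Krylov method has a better factor. Indeed, take a directed cycle and let $Z$ be a point mass. Every vector in the span of $Z,PZ,\dots,P^rZ$ is supported on the first $r+1$ nodes, so its error is at least $d^{r+1}-d^n$.

\subsection{Gauss-Seidel}

Under a Round-Robin scheduler, the histories $H_{rn}$ are the Gauss-Seidel iterates started from $0$. Consider a non-negative Jacobi matrix of spectral radius $\rho<1$. The Stein--Rosenberg theorem \cite{SR} bounds the spectral radius of the Gauss-Seidel matrix by $\rho$. Young \cite{Young} obtained $\rho^2$ for consistently ordered $2$-cyclic matrices. For symmetric matrices, Varga \cite{Varga59} obtained $\rho/(2-\rho)$ in any order; see also \cite{GOPV}. Random orders have been analysed for symmetric positive definite systems \cite{OZ,GOVW}.

\subsection{Greedy and random schedulers}

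The scheduler \texttt{DI-argmax} of \cite{HHM} scans the nodes cyclically and skips those whose fluid is below average. Its guarantee is $(1-(1-d)/n)^k$. Frommer and Szyld \cite{FS} prove bounds of the same form for greedy selection and for independent random selection.

Greediness cannot help much in the worst case, as a variant of the cycle example of \cite{HHM} shows. Take the links $i\to i-1$ modulo $n$, and let $\theta=d^{1/(n-1)}$. Let $Z(i)$ be proportional to $\theta^i$ for $1\le i<n$, and $Z(n)=0$. Node $1$ holds the most fluid, and diffusing it rotates the fluid vector and multiplies it by $\theta$. So the greedy rule, and \texttt{DI-argmax} scanning $1,\dots,n$, both have error exactly $d^{k/(n-1)}$.

\subsection{Other approaches}

Diffusion with signed fluid is studied in \cite{ABL,AGL}. Local push has recently been accelerated on undirected graphs \cite{CWY}. Directed Laplacian solvers \cite{CKP} have a much better dependence on $1/(1-d)$ than DI, but they build and store auxiliary graphs. We do not compete with them: our subject is the iteration \eqref{eq:step}, in which only the scheduler may change.

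\section{Optimal scheduling of D-Iteration}\label{sec:results}

\subsection{Definition}

Let $c(b)=\int_0^1e^{bu}\,\mathrm du$. This function is increasing and convex, with $c(0)=1$. Define $\beta>0$, $\lambda=\lambda(d)$ and $q$ by
\[
d\,c(\beta)=1,\qquad \lambda=e^{-\beta},\qquad q=\frac d{2-d}.
\]
Since $e^{b/2}<c(b)<(1+e^b)/2$ for $b>0$, we have
\[
d^2<\lambda<q<d .
\]
Both $\lambda$ and $q$ are $d^{2-o(1)}$ as $d\to1$.

To bound $\varepsilon_k$ from above we may assume that $P$ is stochastic. Otherwise, increase its off-diagonal entries until it is. For a given scheduler this can only increase $F_k$, by induction on $k$.

We now define the scheduler \texttt{DI-phase}, which has a parameter $\eta\in(0,1)$. Put
\[
b=(1-\eta)\beta,\qquad \gamma=d\,c(b),\qquad v=(I-\gamma P)^{-1}Z .
\]
Convexity of $c$ gives $\gamma\le\eta d+1-\eta$. Thus $v$ is well defined, and
\begin{equation}\label{eq:gamma}
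1-\gamma\ge\eta(1-d),\qquad |v|=\frac1{1-\gamma}.
\end{equation}

A \emph{timetable} is a total order $\prec$ on the nodes, together with phases $t_i\in[0,1]$ that are non-decreasing along $\prec$. Think of node $i$ as being diffused at times $t_i,t_i+1,\dots$. Fluid sent from $j$ to $i$ then waits for a time
\[
\delta_{i,j}=\begin{cases}t_i-t_j&\text{if }j\prec i,\\ t_i-t_j+1&\text{if }i\prec j.\end{cases}
\]
Let $M_{i,j}=dP_{i,j}e^{b\delta_{i,j}}$ for $i\ne j$, and $M_{i,i}=0$. The \emph{cost} of the timetable is
\[
\Psi=\sum_{i,j}M_{i,j}v_j .
\]
For each order, $\Psi$ is continuous on a compact set of phases, so a timetable of minimum cost exists. \texttt{DI-phase} is the Round-Robin scheduler that follows its order.

\subsection{Convergence}

\begin{theorem}\label{thm:main}
For every loopless graph, every $Z$ and every $\eta\in(0,1)$, the scheduler \texttt{DI-phase} satisfies, for all $r\ge1$,
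\begin{equation}\label{eq:main}
|x-H_{rn}|\le\frac{|F_{rn}|}{1-d}\le\frac1\eta\,\lambda^{(1-\eta)(r-1)} .
\end{equation}
Moreover, some Round-Robin scheduler satisfies $\limsup_{r}\varepsilon_{rn}^{1/r}\le\lambda$.
\end{theorem}

An order that is good on average over the links is not enough, because the slowest part of the graph sets the rate. We need a bound at every node. To obtain it, we weight the links by a stationary flow and use local optimality. This idea comes from work on majority colourings of digraphs \cite{GKP,KS}.

\begin{proof}
We first bound the part of $\Psi$ that involves node $i$, namely
\[
C_i=\sum_jM_{i,j}v_j+\sum_jM_{j,i}v_i .
\]
Give $i$ a new phase, uniform in $[0,1]$, and move it to the corresponding place in the order. The other terms of $\Psi$ do not change. For each $j\neq i$, both $\delta_{i,j}$ and $\delta_{j,i}$ become uniform in $[0,1]$. As there are no loops, the new value of $C_i$ has mean
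\[
\bar C_i=\gamma(Pv)_i+\gamma v_i=(1+\gamma)v_i-Z(i).
\]
The timetable has minimum cost, so
\begin{equation}\label{eq:local}
C_i\le(1+\gamma)v_i-Z(i)\quad\text{for all }i.
\end{equation}

We next relate $M$ to the diffusion. Number the rounds from $0$. Let $a_s(i)$ be the amount diffused by $i$ in round $s$, with $a_{-1}=0$. Then
\begin{equation}\label{eq:amounts}
a_s(i)=F_0(i)\,\mathbf 1_{s=0}+\sum_{j\prec i}dP_{i,j}\,a_s(j)+\sum_{j\succ i}dP_{i,j}\,a_{s-1}(j).
\end{equation}
Fix an integer $S\ge0$ and define
\[
y_i=\frac{e^{-b}}{1-d}\sum_{s=0}^Se^{b(s+t_i)}a_s(i).
\]
Multiply \eqref{eq:amounts} by $e^{b(s+t_i-1)}/(1-d)$ and sum over $s\le S$. Since $t_i\le1$, we get, entry by entry,
\begin{equation}\label{eq:sub}
y\le Z+My .
\end{equation}

Fluid only visits nodes that can be reached from the support of $Z$, and $v$ is positive on these nodes. We can therefore write $y_i=v_i\phi_i$ with $\phi_i\ge0$. Multiply row $i$ of \eqref{eq:sub} by $\phi_i$ and sum over $i$. Using $\phi_i\phi_j\le(\phi_i^2+\phi_j^2)/2$,
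\[
\sum_iv_i\phi_i^2\le\sum_iZ(i)\phi_i+\sum_{i,j}M_{i,j}v_j\phi_i\phi_j
\le\sum_iZ(i)\phi_i+\frac12\sum_iC_i\phi_i^2 .
\]
Inserting \eqref{eq:local} and rearranging,
\begin{equation}\label{eq:energy}
(1-\gamma)\sum_iv_i\phi_i^2\le\sum_iZ(i)\,(2\phi_i-\phi_i^2)\le1 .
\end{equation}
By Cauchy--Schwarz, $|y|^2\le|v|\sum_iv_i\phi_i^2\le(1-\gamma)^{-2}$. Let $S\to\infty$, and use $t_i\ge0$ and \eqref{eq:gamma}:
\[
\sum_{s\ge0}e^{bs}|a_s|\le e^b\,\frac{1-d}{1-\gamma}\le\frac{e^b}\eta .
\]
As $P$ is stochastic and $H_k\to x$, we conclude that
\[
\varepsilon_{rn}=|x-H_{rn}|=\sum_{s\ge r}|a_s|\le\frac1\eta\,e^{-b(r-1)},
\]
which is \eqref{eq:main}. Finally, there are finitely many orders. One of them therefore satisfies \eqref{eq:main} for a sequence of values of $\eta$ tending to $0$, and this gives the last claim.\qed
\end{proof}

\subsection{Optimality}

The next bound applies to all schedulers, including those that know the graph and select some nodes more often than others.

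\begin{theorem}\label{thm:lower}
On the complete graph, where $P_{i,j}=1/(n-1)$ for $i\ne j$, every $Z$ and every scheduler satisfy, for all $k$,
\[
|x-H_k|\ge\lambda^{\frac k{n-1}+1}.
\]
\end{theorem}

\begin{proof}
Let $\mu=e^{\beta/(n-1)}$. Comparing a sum with an integral gives
\[
\frac d{n-1}\sum_{m=1}^{n-1}\mu^m\ge d\,c(\beta)=1 .
\]
Define $\Phi(F)=\min_\pi\sum_i\mu^{\pi(i)}F(i)$, where $\pi$ ranges over the rankings of the nodes by $1,\dots,n$. Let $F'$ be obtained from $F$ by diffusing $j$. Since $F'(j)=0$, some optimal ranking $\pi$ for $F'$ has $\pi(j)=n$. Then
\[
\Phi(F')=\sum_{i\ne j}\mu^{\pi(i)}\Big(F(i)+\frac{dF(j)}{n-1}\Big)\ge F(j)+\sum_{i\ne j}\mu^{\pi(i)}F(i)\ge\frac{\Phi(F)}\mu .
\]
For the last inequality, give rank $1$ to $j$ and rank $\pi(i)+1$ to every other node $i$. Since $\mu|F|\le\Phi(F)\le\mu^n|F|$, it follows that $|F_k|\ge\mu^{-k-(n-1)}|F_0|$. Equality in \eqref{eq:cert} completes the proof.\qed
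\end{proof}

Taking $\eta=1/(1+\beta r)$ in Theorem~\ref{thm:main}, we obtain for all $n\ge2$ and $r\ge1$
\begin{equation}\label{eq:minimax}
\lambda^{\frac{rn}{n-1}+1}\;\le\;\sup_{G,Z}\ \min_{\text{schedulers}}|x-H_{rn}|\;\le\;e(1+\beta r)\,\lambda^{r-1},
\end{equation}
where $G$ ranges over loopless graphs on $n$ nodes. So $\lambda$ is the smallest asymptotic factor per round that can be guaranteed for graphs of all sizes. The same two theorems give a sharp form of the Stein--Rosenberg bound for the best ordering.

\begin{corollary}
Let $Q$ be a non-negative matrix with zero diagonal and spectral radius $\rho\in(0,1)$. In some ordering of the indices, the Gauss-Seidel matrix of $I-Q$ has spectral radius at most $\lambda(\rho)$. No smaller function of $\rho$ has this property in all dimensions.
\end{corollary}

\begin{proof}
For $\rho<d<1$, the positive row vector $u=(1,\dots,1)(I-Q/d)^{-1}$ satisfies $uQ\le du$. So $Q$ is diagonally similar to $dP$ with $P$ substochastic, and their Gauss-Seidel matrices are similar in every order. Let $\Gamma\ge0$ be that of $dP$, and take $Z>0$. By \eqref{eq:amounts}, $a_s=\Gamma^sa_0$ with $a_0>0$, so $\Gamma$ has spectral radius $\lim_s|a_s|^{1/s}$. Since $|x-H_{rn}|=\sum_{s\ge r}|a_s|$, Theorem~\ref{thm:main} makes this at most $\lambda(d)$ in some order. Let $d$ decrease to $\rho$ along a sequence that uses a single order. For the complete graph with $d=\rho$, Theorem~\ref{thm:lower} gives a spectral radius of at least $\lambda(\rho)^{n/(n-1)}$ in every order.\qed
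\end{proof}

\subsection{Computing the order}

Exact minimization of $\Psi$ is not necessary. We count operations on real numbers, including $\exp$ and $\ln$.

\begin{proposition}\label{prop:compute}
An order that satisfies \eqref{eq:main} with $3/\eta$ in place of $1/\eta$ can be found by at most $4n(1+\beta)/(\eta(1-d))^2$ moves, each using $O(n^2)$ operations.
\end{proposition}

\begin{proof}
Define $v$ and $\bar C_i$ from $Z'(i)=(Z(i)+1/n)/2$ instead of $Z$, so that $v_i\ge1/(2n)$. Start from any timetable. While some node has $C_i>\bar C_i+(1-\gamma)v_i/2$, move it to its best place and phase. Between two consecutive phases of the other nodes, $C_i$ has the form $Ae^{bt_i}+Be^{-bt_i}$, so this move is explicit.

Each move lowers $\Psi$ by at least $(1-\gamma)/(4n)$. Initially $\Psi\le de^b|v|\le(1+\beta)/(1-\gamma)$, because $e^b=1+b\,c(b)\le(1+b)c(b)$. Together with \eqref{eq:gamma}, this bounds the number of moves.

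At the end, \eqref{eq:local} holds for $Z'$ with the extra term $(1-\gamma)v_i/2$. Since $Z\le2Z'$, the vector $y/2$ satisfies \eqref{eq:sub} for $Z'$. For this vector, \eqref{eq:energy} holds with $(1-\gamma)/2$ in place of $1-\gamma$. Hence $|y|\le2\sqrt2/(1-\gamma)$, and the proof ends as before.\qed
\end{proof}

This preprocessing does not depend on the target precision, but at moderate precision it may cost more than it saves. The next scheduler needs none.

\subsection{A scheduler that ignores the graph}

The scheduler \texttt{DI-shuffle} starts with a uniformly random order and diffuses each node once per round. After each round it keeps its order with probability $q=d/(2-d)$. With probability $p=1-q$, it draws a new uniform order.

\begin{theorem}\label{thm:shuffle}
For every loopless graph, every $Z$ and every $r\ge0$, \texttt{DI-shuffle} satisfies
\[
\Ex|x-H_{rn}|\le\frac{\Ex|F_{rn}|}{1-d}\le\frac{2+d}{2-d}\,q^r\le3q^r .
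\]
If $P$ is stochastic, then also $\Ex|x-H_{rn}|\ge q^r/2$.
\end{theorem}

Before the proof, we make three comments.
\begin{itemize}
\item The expected error has exactly the same rate on all loopless graphs with stochastic $P$. It equals Varga's bound for symmetric matrices.
\item In a random order each link points forward with probability $1/2$. Bannister and Eppstein \cite{BE} used random orders in a similar spirit to speed up the Bellman--Ford algorithm.
\item The value of $p$ matters. With $p=1$, the factor on a cycle of two nodes is $(d+d^2)/2>q$. With $p=0$, the bad order of Section~\ref{sec:challenge} has positive probability, so the expected error on that example has a factor of at least $d^{n/(n-1)}$.
\end{itemize}

\begin{proof}
We may assume that $P$ is stochastic. For an order $\sigma$, let $T_\sigma$ be the linear map that one round applies to the fluid. Let $B_\sigma$ be the part of $dP$ carried by \emph{backward} links, that is, links $j\to i$ with $i$ before $j$ in $\sigma$.

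If a round diffuses the vector of amounts $a$, it leaves the fluid $B_\sigma a$. If $\sigma$ is repeated forever from a fluid $F\ge0$, the amounts sum to $(I-dP)^{-1}F$. Therefore
\[
V(F,\sigma):=\frac pq\sum_{s\ge1}|T_\sigma^sF|=\frac pq\,\big|B_\sigma(I-dP)^{-1}F\big| .
\]
We have $0\le B_\sigma\le dP$, and $\Ex_\sigma B_\sigma=dP/2$ for a uniform order. Since $p/q=2(1-d)/d$,
\begin{equation}\label{eq:V}
0\le V(F,\sigma)\le2|F|,\qquad \Ex_\sigma V(F,\sigma)=|F| .
\end{equation}

Write $f_r=F_{rn}$. Let $\sigma_r$ be the order applied to $f_r$, and let $V_r=V(f_r,\sigma_r)$. Splitting off the first term of the series gives
\begin{equation}\label{eq:split}
V_r=\frac pq|f_{r+1}|+V(f_{r+1},\sigma_r).
\end{equation}
By \eqref{eq:V} and the rule for choosing $\sigma_{r+1}$,
\begin{equation}\label{eq:mart}
\Ex[V_{r+1}\mid\sigma_0,\dots,\sigma_r]=p|f_{r+1}|+qV(f_{r+1},\sigma_r)=qV_r .
\end{equation}
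Thus $\Ex V_r=q^r|F_0|$. The lower bound follows from $V_r\le2|f_r|$.

For the upper bound, recall that $|T_\sigma^jF|\le d^j|F|$. Hence, for every $s\ge0$,
\[
\Ex_\sigma V(T_\sigma^sF,\sigma)\ge|F|-\frac pq\sum_{j=1}^sd^j|F|=(2d^s-1)|F| .
\]
Let $A\in\{0,\dots,r\}$ be the age of $\sigma_r$, meaning that the last new draw was that of $\sigma_{r-A}$. The event $A=s$ is independent of $f_{r-s}$. Given this event, $\sigma_r$ is uniform and independent of $f_{r-s}$, and $f_r=T_{\sigma_r}^sf_{r-s}$. Since $V_r\ge0$ and $|f_{r-s}|\ge|f_r|$,
\[
\Ex[V_r\mid A=s]\ge\max(2d^s-1,0)\,\Ex|f_{r-s}|\ge(2d^s-1)\,\Ex|f_r| .
\]
The age is a geometric variable truncated at $r$, so
\[
\Ex\,d^A\ge\sum_{s\ge0}pq^sd^s=\frac p{1-qd}=\frac2{2+d}.
\]
Averaging over $A$ gives $q^r|F_0|=\Ex V_r\ge\frac{2-d}{2+d}\,\Ex|f_r|$.\qed
\end{proof}

When the scheduler ignores the graph, even a different update rule cannot beat $\lambda$. Let $R_0$ be the support of $Z$. If $i_k\in R_{k-1}$, let $R_k$ be $R_{k-1}$ together with the out-neighbours of $i_k$; otherwise let $R_k=R_{k-1}$. Call a method \emph{local} if its output $\hat x_k$ after $k$ steps vanishes outside $R_k$. This covers over-relaxation, momentum and all linear combinations of past histories and fluids.

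\begin{theorem}\label{thm:oblivious}
Fix $d$ and $r\ge1$. For each $n$, take a local method whose scheduler, possibly random, is independent of $(G,Z)$. Then
\[
\liminf_{n\to\infty}\ \sup_{G,Z}\ \Ex|x-\hat x_{rn}|\ge\lambda^{r+1}.
\]
\end{theorem}

\begin{proof}
Condition on the scheduler, and modify it after step $rn$ to make it fair. Let $G$ be the cycle $w_0\to w_1\to\dots\to w_{n-1}\to w_0$ through the nodes in uniformly random order, and let $Z=e_{w_0}$. Put $\tau_0=0$, and let $\tau_{j+1}$ be the first step after $\tau_j$ that selects $w_j$. Then $w_j\in R_k$ exactly when $\tau_j\le k$.

Given $w_0,\dots,w_{j-1}$, the node $w_j$ is uniform among $n-j$ nodes, whose waiting times after $\tau_j$ are distinct positive integers. We can therefore couple the process with independent uniform variables $U_1,U_2,\dots$ on $[0,1]$ so that $\tau_{j+1}-\tau_j\ge(n-j)U_{j+1}$ for $j<n$.

Let $\nu$ be the first index with $U_1+\dots+U_\nu>r$. With probability tending to $1$, we have $\nu<n$ and
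\[
\tau_\nu\ge(n-\nu)(U_1+\dots+U_\nu)>rn .
\]
In that case the output vanishes on $w_\nu,\dots,w_{n-1}$, so the error is at least $d^\nu-d^n$. The expected error is thus at least $\Ex\,d^\nu-o(1)$.

Finally, $d^se^{\beta(U_1+\dots+U_s)}$ is a martingale of mean $1$, and up to time $\nu$ it is bounded by $e^{\beta(r+1)}$. Optional stopping gives $1\le e^{\beta(r+1)}\,\Ex\,d^\nu$.\qed
\end{proof}

\subsection{Graphs without short cycles}

On particular graphs, drawing the orders from another law gives a speed-up larger than two.

\begin{theorem}\label{thm:girth}
Suppose that under some law on orders, every link of $G$ is backward with probability at most $\kappa>0$. Run \texttt{DI-shuffle} with this law and with $q$ replaced by $q_\kappa=\kappa d/(1-d+\kappa d)$. Then, for all $r\ge1$,
\[
\Ex\,\varepsilon_{rn}\le\frac{q_\kappa^{\,r}}{1-q_\kappa}.
\]
If every directed cycle of $G$ has length at least $g$, such a law exists with $\kappa=O(\log n\log\log n/g)$.
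\end{theorem}

For fixed $\kappa$, the factor $q_\kappa$ is $d^{1/\kappa-o(1)}$ as $d\to1$.

\begin{proof}
Here we do not complete $P$. Define $V$ as before, with $q=q_\kappa$ and $p=1-q_\kappa$. Then $p/q=(1-d)/(\kappa d)$ and $\Ex_\sigma B_\sigma\le\kappa dP$, so $\Ex_\sigma V(F,\sigma)\le|F|$. The computation \eqref{eq:mart} now gives $\Ex V_r\le q^r|F_0|$, and \eqref{eq:split} gives $|f_r|\le(q/p)V_{r-1}$. This proves the bound.

For the last claim we use the following result \cite{Seymour,ENSS}. For any non-negative link weights, the minimum weight of a feedback arc set is at most $O(\log n\log\log n)$ times that of a fractional one. A fractional feedback arc set is an assignment of non-negative values to the links that sum to at least $1$ on every directed cycle. The constant value $1/g$ is such an assignment. So for any weights of total $1$, some order has backward weight $O(\log n\log\log n/g)$. The minimax theorem for finite zero-sum games provides the law.\qed
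\end{proof}

\section{Numerical evaluation}\label{sec:num}

A factor $\alpha$ per round means that one more decimal digit of precision takes $\ln10/\ln(1/\alpha)$ rounds. Table~\ref{tab:rates} lists this quantity for the bounds above. The entries are computed from the formulas and are not measurements. They omit the prefactors and the preprocessing of \texttt{DI-phase}. On a given graph, a scheduler may be much faster than its guarantee, as \texttt{DI-argmax} is in the experiments of \cite{HHM}.

\begin{table}
\centering
\caption{Guaranteed number of rounds per decimal digit on loopless graphs}\label{tab:rates}
\begin{tabular}{l|c|c|c|c}
Scheduler & Factor & $d=0.5$ & $d=0.85$ & $d=0.99$\\ \hline
\texttt{DI-argmax} \cite{HHM} & $e^{-(1-d)}$ & 4.61 & 15.35 & 230.3\\
Any Round-Robin order \cite{HHM} & $d$ & 3.32 & 14.17 & 229.1\\
\texttt{DI-shuffle} (expected error) & $d/(2-d)$ & 2.10 & 7.62 & 115.1\\
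\texttt{DI-phase} ($\eta\to0$) & $\lambda$ & 1.83 & 7.27 & 114.7
\end{tabular}
\end{table}

At the usual value $d=0.85$, the factor per round falls from $0.85$ to $0.739$ with \texttt{DI-shuffle}, and the optimum is $0.729$. In rounds per digit, \texttt{DI-shuffle} is then within $5\%$ of the best possible guarantee.

\section{Conclusion}\label{sec:conclusion}

On large loopless directed graphs, the best worst-case factor of D-Iteration per round is $\lambda(d)$. A fixed order adapted to the graph attains it. Occasional reshuffling attains $d/(2-d)$ in expectation without reading the graph.

Two questions remain open. The first is whether the complete graph is exactly the worst case for each fixed $n$; the exponents in \eqref{eq:minimax} differ by a factor $n/(n-1)$. The second is the best factor for schedulers that ignore the graph, which we have placed between $\lambda(d)$ and $d/(2-d)$.

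\begin{thebibliography}{99}

\bibitem{ABL} Avrachenkov, K., Brown, P., Litvak, N.: Red light green light method for solving large Markov chains. J. Sci. Comput. 93, 18 (2022)

\bibitem{AGL} Avrachenkov, K., Gregoris, L., Litvak, N.: Computing stationary distribution via Dirichlet-energy minimization by coordinate descent. arXiv:2603.06391 (2026)

\bibitem{BE} Bannister, M.J., Eppstein, D.: Randomized speedup of the Bellman--Ford algorithm. In: ANALCO (2012)

\bibitem{CKP} Cohen, M.B., Kelner, J., Peebles, J., Peng, R., Rao, A., Sidford, A., Vladu, A.: Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. In: STOC (2017)

\bibitem{CWY} Cui, G., Wei, Z., Yang, M.: Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076 (2026)

\bibitem{ENSS} Even, G., Naor, J., Schieber, B., Sudan, M.: Approximating minimum feedback sets and multicuts in directed graphs. Algorithmica 20, 151--174 (1998)

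\bibitem{FS} Frommer, A., Szyld, D.B.: On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. arXiv:2209.03757 (2022)

\bibitem{GKP} Gir\~ao, A., Kittipassorn, T., Popielarz, K.: Generalized majority colourings of digraphs. Combin. Probab. Comput. 26 (2017)

\bibitem{GOPV} G\"urb\"uzbalaban, M., Ozdaglar, A., Parrilo, P.A., Vanli, N.D.: When cyclic coordinate descent outperforms randomized coordinate descent. In: NIPS (2017)

\bibitem{GOVW} G\"urb\"uzbalaban, M., Ozdaglar, A., Vanli, N.D., Wright, S.J.: Randomness and permutations in coordinate descent methods. Math. Program. 181 (2020)

\bibitem{HHM} Hong, D., Huynh, T.D., Mathieu, F.: D-Iteration: diffusion approach for solving PageRank. arXiv:1501.06350 (2015)

\bibitem{KS} Knox, F., \v{S}\'amal, R.: Linear bound for majority colourings of digraphs. Electron. J. Combin. 25 (2018)

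\bibitem{OZ} Oswald, P., Zhou, W.: Random reordering in SOR-type methods. Numer. Math. 135 (2017)

\bibitem{BP99} Page, L., Brin, S., Motwani, R., Winograd, T.: The PageRank citation ranking: bringing order to the Web. Technical report, Stanford InfoLab (1999)

\bibitem{Seymour} Seymour, P.D.: Packing directed circuits fractionally. Combinatorica 15, 281--288 (1995)

\bibitem{SR} Stein, P., Rosenberg, R.L.: On the solution of linear simultaneous equations by iteration. J. London Math. Soc. 23, 111--118 (1948)

\bibitem{Varga59} Varga, R.S.: Orderings of the successive overrelaxation scheme. Pacific J. Math. 9, 925--939 (1959)

\bibitem{WGWZ} Wu, H., Gan, J., Wei, Z., Zhang, R.: Unifying the global and local approaches: an efficient power iteration with forward push. In: SIGMOD (2021)

\bibitem{Young} Young, D.: Iterative methods for solving partial difference equations of elliptic type. Trans. Amer. Math. Soc. 76, 92--111 (1954)

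\end{thebibliography}

\end{document}
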